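# When near misses can replace positive instances: a factor-two law for imbalanced classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imbalanced classification; Learning using privileged information; Soft labels; Minimax sample complexity

## Abstract

With binary labels, minimizing the balanced error over a class of VC dimension $d$ takes on the order of $d$ positive instances. Often the label records that a numerical severity crossed a threshold, and the severities of many near misses are known. We determine when near misses can replace positives, and by how much, without modeling how severity depends on the features. Suppose that the hazard rates of the severity lie in $[a,1]$ at the threshold and change at rate at most $\delta$ below it. If $a<1/2$, every learner still needs order $d$ positives. If $1/2<a<1$, the necessary and sufficient expected number of positives is $d\,\delta^{2/\sin(\pi a)-2+o(1)}$, which tends to zero with $\delta$. Under proportional hazards with a known baseline, positive rate $p$, and individual risks at most $p^\rho$, the minimax sample size is $d\,p^{-2\sqrt{\rho(1-\rho)}+o(1)}$ for $1/2<\rho<1$. Cost-sensitive learning with explicit oscillating soft labels attains both rates. In the same regime, every monotone soft label can produce the worst classifier in the class.

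## 1. Introduction

A river may overflow once in a century yet come close every few years. A plant that has never had an accident may hold thousands of readings near the alarm level. Safety engineers have long studied such near misses (Heinrich et al., 1980). For machine learning, the question is whether they can take the place of the rare positives.

With binary labels, the number of positives limits what can be learned. For $N$ instances and positive rate $p$, the sharp bounds of Aghbalou et al. (2024) depend on $Np$, and their consistency results require $Np\to\infty$.

Tanimoto et al. (2022) proposed to use a *positivity* $z$, observed only in training, whose crossing of a threshold defines the label. They replace the label by a sigmoid of $z$ and rebalance the costs. Their analysis trades lower variance for a bias, which is small when near misses and positives have similar feature distributions. They leave the best labeling function open and give no lower bound.

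Near misses and positives need not be similar, however. One site can have more near misses than another and yet fewer accidents. We allow this, and let the law of $z$ depend on the features in an arbitrary measurable way. The deciding quantity turns out to be the hazard rate of $z$ at the threshold, that is, the rate at which events become more frequent as the threshold is lowered. Near misses can replace positives when these rates differ by less than a factor of two across the population. They cannot, in the worst case, when the rates differ by more.

The paper makes three contributions. First, we prove this factor-two law, with the exact exponent of the number of positives needed, under a nonparametric condition on the tails (Theorem 4.2). We also find the exact exponent under proportional hazards (Theorem 4.3). Second, we show that soft-label learning with the right label is minimax optimal up to constants for every nondegenerate convex noise model (Theorem 4.1). Third, we show that the right label cannot be monotone, so no choice of temperature in a sigmoid obtains these gains (Proposition 4.4).

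## 2. Problem statement

We observe $N$ independent pairs $(x_n,z_n)$ from a law $P$ on $\mathcal X\times\mathbb R$. The label is $y=I(z\ge\theta)$, and $p_+=P(y=1)$. A classifier $h:\mathcal X\to\{0,1\}$ sees only $x$. Its balanced error rate is

$$
R(h)=\tfrac12P(h=0\mid y=1)+\tfrac12P(h=1\mid y=0)
=\frac12-\frac{\operatorname{Cov}(h,y)}{2p_+(1-p_+)}. \tag{1}
$$

A *noise model* is a set $\mathcal K$ of probability laws on $\mathbb R$. Let $\mathcal P(\mathcal K,p)$ consist of all $P$ such that $p\le p_+\le1/2$ and the conditional law of $z$ given $x$ belongs to $\mathcal K$ for every $x$. The law of $x$ is unrestricted.

Given a class $\mathcal H$ of classifiers, let $N^*(\varepsilon)$ be the least $N$ for which some learner satisfies

$$
\mathbb E\,R(\hat h)-\inf_{h\in\mathcal H}R(h)\le\varepsilon
\qquad\text{for all }P\in\mathcal P(\mathcal K,p).
$$

The learner may be randomized and may return a classifier outside $\mathcal H$. The product $pN^*(\varepsilon)$ is the expected number of positives in a sample of this size at positive rate $p$.

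We write $K\psi=\int\psi\,dK$, $r_K=K[\theta,\infty)/p$, and $L=\log(1/p)$. The first two notations also apply to signed measures.

## 3. Learning with oscillating soft labels

### 3.1. Proposed labels

Algorithm 1 is the procedure of Tanimoto et al. (2022) with the 0–1 loss, except that the sigmoid is replaced by a bounded, nonconstant function $\psi$.

**Algorithm 1.** Learning with the label $\psi$

1. Set $s_n=(\psi(z_n)-\inf\psi)/(\sup\psi-\inf\psi)$, and let $\bar s$ be the mean of the $s_n$.
2. Enter each $x_n$ as a positive with weight $s_n/\bar s$ and as a negative with weight $(1-s_n)/(1-\bar s)$.
3. Return a minimizer $\hat h_\psi\in\mathcal H$ of the weighted error. If all $s_n$ are equal, return any member of $\mathcal H$.

By the identity in (1), $\hat h_\psi$ maximizes the empirical covariance $\widehat{\operatorname{Cov}}(h,\psi)$.

We call a bounded measurable $\psi$ *$(\varepsilon,v)$-admissible* if

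$$
|K\psi-r_K|\le\varepsilon(1+r_K),\qquad K\psi^2\le v(1+r_K)
\qquad\text{for all }K\in\mathcal K. \tag{2}
$$

Let $V(\varepsilon)$ be the infimum of the $v$ for which such a label exists. This is a convex program in $\psi$ that involves neither $\mathcal X$ nor $\mathcal H$. The hard label $\psi=y/p$ shows that $V(\varepsilon)\le1/p$. If (2) holds for a set of laws, it holds for their mixtures.

The labels that attain our exponents are given in (C.2) and (D.1). They oscillate over a range of near misses and are constant above that range.

### 3.2. Comparison with generative and extreme value approaches

One can instead fit the conditional law of $z$. Baggio and Muzy (2026) quantify the advantage of doing so in a correctly specified Gaussian location model. Engelke et al. (2026) review learning methods that extrapolate through extreme value theory.

In our setting the tail parameters are arbitrary functions of $x$, so they cannot be estimated uniformly over the model. Only the comparison class $\mathcal H$ has bounded complexity. Some condition on the tails is unavoidable, since unseen tail probabilities cannot be learned to relative accuracy without one (Mossel & Ohannessian, 2015).

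## 4. Theoretical analysis

### 4.1. Setup

**Assumption 1.** $\mathcal H$ has VC dimension $d$, with $2\le d<\infty$. To avoid measurability questions, we take it to be countable.

**Assumption 2.** $\mathcal K$ is convex, its members have densities, and it contains laws with $r_K=1/2$ and $r_K=2$.

For our main model, take $\theta=0$. Let $S_K(t)=K[-t,\infty)$ be the probability of a positive or of a miss by at most $t$. The slope $(\log S_K)'(t)$ is the hazard rate of $z$ at $-t$. We call a law $K$ with a density *regular* if $S_K(0)>0$, the function $\log S_K$ is $C^2$ on $[0,W]$, and

$$
a\le(\log S_K)'(0)\le1,\qquad |(\log S_K)''(t)|\le\delta\quad(0\le t\le W). \tag{3}
$$

Let $\mathcal S(a,\delta,W)$ be the set of all mixtures of regular laws. Mixing allows for causes that the features do not record.

The upper limit $1$ in (3) only fixes the unit of $z$. The second condition is a quantitative form of the von Mises condition for the Gumbel domain of attraction (de Haan & Ferreira, 2006). The shape of the law outside the window is unrestricted. Assumption 2 holds when $2pe^W\le1$.

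### 4.2. Optimality of soft labels

**Theorem 4.1** (*Soft labels are minimax optimal*). *Under Assumption 1, every $(\varepsilon,v)$-admissible label satisfies*

$$
\mathbb E\,R(\hat h_\psi)-\inf_{\mathcal H}R\le4\varepsilon+C\sqrt{dv/N}
\qquad\text{for all }P\in\mathcal P(\mathcal K,p). \tag{4}
$$

*If Assumption 2 also holds, then for $0<\varepsilon\le1$,*

$$
c\,\frac{d\,V(220\varepsilon)}{\varepsilon^2}\le N^*(\varepsilon)\le C\,\frac{d\,V(\varepsilon/8)}{\varepsilon^2}. \tag{5}
$$

*The constants $c,C>0$ are absolute.*

Thus $N/V$ takes the place of the number of positives. The proof is in Appendix A. In the next two theorems, $\varepsilon\in(0,1/1320]$ is fixed and Assumption 1 holds.

### 4.3. The factor-two law

**Theorem 4.2** (*Number of positives needed*). *Let $\mathcal K=\mathcal S(a,\delta,W)$, with $2pe^W\le1$.*

*(i) If $0<a<1/2$, then for every $\delta\ge0$,*

$$
c\,(1-2a)\,d/\varepsilon^2\le pN^*(\varepsilon)\le C\,d/\varepsilon^2,
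$$

*with absolute constants $c,C>0$.*

*(ii) If $1/2\le a<1$, then as $\delta\to0$ with $W/\log(1/\delta)\to\infty$,*

$$
pN^*(\varepsilon)=d\,\delta^{\gamma(a)+o(1)},\qquad \gamma(a)=\frac{2}{\sin(\pi a)}-2, \tag{6}
$$

*uniformly in $p$ and $\mathcal H$. Algorithm 1 attains this exponent without knowing $p$.*

For $a>1/2$ and fixed $d$, the right side of (6) tends to zero. Learning therefore succeeds from samples that, with probability tending to one, contain no positive instance. For $a<1/2$, near misses save at most a constant factor, even when $\delta=0$.

The threshold has a short explanation. The likelihood ratio of a tail $e^{at}$ to a tail $e^t$ has second moment governed by $\int_0^\infty e^{(2a-1)t}\,dt$. When this integral converges, nearly all the information about the flatter tail lies close to the threshold, where observations are as rare as positives. When it diverges, distant near misses are informative. One label must then extract that information for all slopes at once, while tolerating the perturbations allowed by (3). The cost of doing so determines $\gamma(a)$. The proof is in Appendices B and C.

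### 4.4. Proportional hazards

Suppose that $P(z\ge u\mid x)=\bar F(u)^{\lambda(x)}$, where the continuous baseline survival function $\bar F$ is known and $\lambda(x)$ is arbitrary. After a monotone transformation of $z$, we may take $\theta=1$ and exponential conditional laws.

Let $\mathcal E(\rho,p)$ consist of all mixtures of exponential laws with rates $\lambda\ge\rho L$. This constraint says that no component produces a positive with probability above $p^\rho$.

**Theorem 4.3** (*Exact imbalance exponent*). *Fix $0<\rho<1$ and let $\mathcal K=\mathcal E(\rho,p)$. As $p\to0$, uniformly in $\mathcal H$,*

$$
N^*(\varepsilon)=d\,p^{-\kappa(\rho)+o(1)},\qquad
\kappa(\rho)=\begin{cases}1,&\rho\le1/2,\\[2pt] 2\sqrt{\rho(1-\rho)},&\rho>1/2.\end{cases}
$$

*Algorithm 1 attains this exponent.*

A component of risk $p$ has hazard rate $L$, and the riskiest component has rate $\rho L$. The transition is therefore again at a factor of two. The gain is now a power of the imbalance ratio. The proof is in Appendix D.

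### 4.5. Failure of monotone labels

**Proposition 4.4** (*Monotone labels can invert the classifier*). *Fix $0<a<1$ and suppose Assumption 1 holds. For each small $p$, there is a law $P$ with $\inf_{\mathcal H}R\le5/12$ that belongs to $\mathcal P(\mathcal S(a,0,W),p)$ for all $W\le L$ and has the following property. If $N\to\infty$ and $Np\to0$, then with probability tending to one,*

$$
R(\hat h_\psi)=\max_{\mathcal H}R\ge7/12
$$

*simultaneously for all nondecreasing $\psi$ that are nonconstant on the sample.*

This covers the sigmoid, with or without label smoothing, even when its temperature is chosen from the data. The proof is in Appendix E.

### 4.6. Connection to functional estimation and privileged information

The duality behind Theorem 4.1 comes from the theory of linear functionals of Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). We adapt it to relative error and to learning over a VC class. It shows that, in our setting, no other use of the privileged variable (Vapnik & Vashist, 2009) improves on a soft label by more than the constants in (5).

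Extrapolation with alternating weights goes back to Good and Toulmin (1956). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combine duality with complex analysis to find phase transitions in population recovery and species estimation. Brown and Grabovsky (2024) obtain power laws for extrapolating completely monotone functions from deterministic data. Our labels use the classical device of Carleman's formulas (Aizenberg, 1993).

Here the target is a vanishing probability, the error is relative, and the noise in the observed tail varies exponentially across the window. To our knowledge, the factor-two law for near-miss learning and the exponents $\gamma$ and $\kappa$ are new.

## 5. Examples

Let $z\mid x\sim\mathcal N(\mu(x),\sigma^2(x))$ with arbitrary measurable $\mu$ and $\sigma$. Both synthetic examples of Tanimoto et al. (2022) have this form. Suppose that the threshold is at least $b$ standard deviations above every conditional mean. Choose the unit of $z$ so that the hazard rates at the threshold lie in $[a,1]$.

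The standard normal hazard rate exceeds its argument and has derivative in $(0,1)$. Hence $\sigma(x)\ge b$, and (3) holds with $\delta=b^{-2}$ for every $W$. The upper bound in Theorem 4.2 does not use the condition $2pe^W\le1$. So for $1/2<a<1$, an expected number $d\,b^{-2\gamma(a)+o(1)}$ of positives suffices as $b\to\infty$.

**Table 1.** Values of the two exponents.

| $a$ or $\rho$ | $1/2$ | $2/3$ | $3/4$ | $5/6$ | $9/10$ |
|---|---|---|---|---|---|
| $\gamma(a)$ | 0 | 0.31 | 0.83 | 2 | 4.47 |
| $\kappa(\rho)$ | 1 | 0.94 | 0.87 | 0.75 | 0.60 |

## 6. Summary

Near misses can replace positive instances when the hazard rates at the threshold vary slowly and agree within a factor of two. We found the exact exponent of the gain in a nonparametric model and under proportional hazards. Soft-label learning attains both exponents, using labels that are not monotone.

The results concern sample size and assume exact minimization of the weighted 0–1 loss. The labels depend on the bounds that define the noise model. Adaptation to unknown bounds, convex surrogate losses, and performance at moderate imbalance remain to be studied.

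## Appendix A. Proof of Theorem 4.1

**Upper bound.** Put $\bar r=p_+/p\ge1$ and $b(x)=\mathbb E[\psi(z)-y/p\mid x]$. By (2), $\mathbb E|b|\le2\varepsilon\bar r$ and $P\psi^2\le2v\bar r$. Therefore

$$
|\operatorname{Cov}(h,\psi)-\operatorname{Cov}(h,y)/p|=|\mathbb E[(h-\mathbb Eh)b]|\le2\varepsilon\bar r .
$$

Let $P_N$ be the empirical law. For every square-integrable $g$, the maximal inequality for VC classes gives

$$
\mathbb E\sup_{h\in\mathcal H}|(P_N-P)(hg)|\le C\sqrt{d\,Pg^2/N}
$$

(van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1, with envelope $|g|$). Also,

$$
|\widehat{\operatorname{Cov}}(h,\psi)-\operatorname{Cov}(h,\psi)|
\le|(P_N-P)(h\psi)|+|(P_N-P)\psi|+|P\psi|\,|(P_N-P)h|.
$$

The expected supremum of the left side is thus at most $C\sqrt{dv\bar r/N}$. By (1) and $p_+\le1/2$, the excess risk is at most

$$
\frac2{\bar r}\sup_{h\in\mathcal H}|\widehat{\operatorname{Cov}}(h,\psi)-\operatorname{Cov}(h,y)/p|.
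$$

This proves (4) and the upper bound in (5). Rounding $N$ is harmless, because a law with $r_K=1$ forces $V(\varepsilon/8)\ge1/4$.

**Lower bound.** Write $H^2(K,K')=\int(\sqrt{dK}-\sqrt{dK'})^2$.

**Lemma A.1** (*Indistinguishable pair*). *If $0<v<V(2\varepsilon)$, there are $K^\pm\in\mathcal K$ with $r_{K^\pm}=1\pm\beta$, where $\beta\ge3\varepsilon/40$, and $H^2(K^+,K^-)\le\varepsilon^2/v$.*

*Proof.* We first reduce to finitely many laws. Suppose that every finite subset of $\mathcal K$ has an $(\varepsilon,v)$-admissible label. Clipping such a label at $\pm v/\varepsilon$ changes $K\psi$ by at most $(\varepsilon/v)K\psi^2$. The clipped label is therefore $(2\varepsilon,v)$-admissible for that subset.

The ball of radius $v/\varepsilon$ in $L^\infty(\mathbb R)$ is weak-star compact. The constraints (2) are weak-star closed, since $K\psi$ is continuous in $\psi$ and $K\psi^2=\sup_{g\in L^\infty}\{2K(g\psi)-Kg^2\}$. Compactness gives $V(2\varepsilon)\le v$, a contradiction.

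So some $K_1,\dots,K_m$, with $r_i=r_{K_i}$, have no $(\varepsilon,v)$-admissible label. Consider the vectors in $\mathbb R^{3m}$ that dominate

$$
\left(\frac{r_i-K_i\psi}{\varepsilon(1+r_i)},\ \frac{K_i\psi-r_i}{\varepsilon(1+r_i)},\ \frac{K_i\psi^2}{v(1+r_i)}\right)_{i\le m}
$$

coordinatewise for some bounded $\psi$. They form a convex, upward-closed set that omits $(1,\dots,1)$. Separation gives a probability vector $(\alpha_i^+,\alpha_i^-,\alpha_i^0)_i$ whose inner product with every such vector is at least $1$. Define

$$
D=\sum_i\frac{\alpha_i^+-\alpha_i^-}{1+r_i}K_i,\qquad
Q=\sum_i\frac{\alpha_i^++\alpha_i^-+\alpha_i^0}{1+r_i}K_i .
$$

Then $Q(\mathbb R)+r_Q=1$, and $(r_D-D\psi)/\varepsilon+Q\psi^2/v\ge1$ for every bounded $\psi$. Taking $\psi=\frac{v}{2\varepsilon}\frac{dD}{dQ}$ gives

$$
\int\Big(\frac{dD}{dQ}\Big)^2dQ\le\frac{4\varepsilon(r_D-\varepsilon)}v\le\frac{r_D^2}v .
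$$

In particular $r_D\ge\varepsilon$. Multiply $D$ by $\varepsilon/r_D\le1$. Now $r_D=\varepsilon$, the integral above is at most $\varepsilon^2/v$, and $\mu=D(\mathbb R)$ satisfies $\mu^2\le\min(1,\varepsilon^2/v)$.

It remains to form probability laws. Let $K_{\rm lo},K_{\rm hi}\in\mathcal K$ have $r=1/2$ and $r=2$. Set

$$
K^0=\frac Q8+\frac{8-2Q(\mathbb R)+r_Q}{12}\,K_{\rm lo}+\frac{8+Q(\mathbb R)-2r_Q}{24}\,K_{\rm hi}.
$$

This law has mass $1$ and $r_{K^0}=1$, and its last two coefficients are at least $1/4$.

Since $4(\varepsilon-\mu/2)-(\varepsilon-2\mu)=3\varepsilon$, some $K_*\in\{K_{\rm lo},K_{\rm hi}\}$ satisfies $|\varepsilon-\mu r_{K_*}|\ge3\varepsilon/5$. Put $\Delta=(D-\mu K_*)/8$. Then $K^0\pm\Delta$ are convex combinations of members of $\mathcal K$, and $|r_\Delta|\ge3\varepsilon/40$. Finally,

$$
H^2(K^0+\Delta,K^0-\Delta)\le2\int\Big(\frac{d\Delta}{dK^0}\Big)^2dK^0
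\le\frac4{64}\Big(\frac{8\varepsilon^2}v+4\mu^2\Big)\le\frac{\varepsilon^2}v.\qquad\square
$$

We now apply Assouad's argument. Let $J=\lfloor d/2\rfloor\ge d/3$, and let $x$ be uniform on shattered points $x^1,\dots,x^J,\tilde x^1,\dots,\tilde x^J$. For $\sigma\in\{\pm1\}^J$, give $x^j$ the law $K^{\sigma_j}$ and $\tilde x^j$ the law $K^{-\sigma_j}$. The positive rate is exactly $p$. By (1), the excess risk of any $h$ is at least

$$
\frac\beta{4J}\sum_j\big[1-\sigma_j\big(h(x^j)-h(\tilde x^j)\big)\big].
$$

Flipping one $\sigma_j$ changes the law of the sample by at most $\sqrt{N\varepsilon^2/(Jv)}$ in total variation. This is at most $1/2$ if $N\le dv/(12\varepsilon^2)$. For uniform $\sigma$, each bracket then has expectation at least $1/2$. Hence some $\sigma$ gives expected excess risk at least $\beta/8>\varepsilon/110$. Letting $v\uparrow V(2\varepsilon)$ and replacing $\varepsilon$ by $110\varepsilon$ proves (5). $\square$

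## Appendix B. Two comparison functions

Fix $0<k<1$ and put $k'=\sqrt{1-k^2}$. On $\Omega=\{\operatorname{Re}w>0\}\setminus[k',\infty)$, use principal branches to define $s=\sqrt{k'^2-w^2}$ and

$$
A(w)=\frac2\pi\Big[w\arctan\frac ks+k\arctan\frac ws-\arctan\frac{kw}s\Big],\qquad
B(w)=\frac2\pi\Big[\arctan\frac ws-k\arctan\frac{kw}s\Big].
$$

**Lemma B.1.** *The functions $A$ and $B$ are holomorphic on $\Omega$, are real on $(0,k')$, and have bounded real parts. Except at finitely many points, they extend continuously to each side of the boundary, with the following real parts.*

| | $w\in i\mathbb R$ | $k'<w<1$ | $w>1$ |
|---|---|---|---|
| $\operatorname{Re}A$ | $0$ | $k-1+w$ | $k$ |
| $\operatorname{Re}B$ | $0$ | $1-k$ | $1$ |

*For $0<w<k'$,*

$$
A(w)\ge\frac{2w}\pi\arcsin k,\qquad A(w)>k-1+w,\qquad B(w)<1-k. \tag{B.1}
$$

*Moreover, $B(w)=2k'w/\pi+O(w^3)$ as $w\downarrow0$.*

*Proof.* On $\Omega$, neither $s^2$ nor $(w/s)^2$ lies in $(-\infty,0]$. By connectedness, $k/s$, $w/s$ and $kw/s$ all have positive real part.

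On the right half-plane, $\arctan$ is holomorphic with real part in $(0,\pi/2)$. Its real part has boundary value $0$ at $i\xi$ when $|\xi|<1$, and $\pi/2$ when $|\xi|>1$. The function $\arctan(k/s)$ is $O(1/|w|)$ at infinity and is unbounded only near $w=1$, where it grows logarithmically. Hence $\operatorname{Re}[w\arctan(k/s)]$ is also bounded.

On the imaginary axis, $s>0$ and $|w/s|<1$. On the slit, $s$ is imaginary and $|w/s|>1$, while $|k/s|$ and $|kw/s|$ exceed $1$ exactly when $w<1$. These facts give the table.

Differentiation on $(0,k')$ gives

$$
A'(w)=\frac2\pi\arctan\frac ks\in\Big[\frac2\pi\arcsin k,\ 1\Big),\qquad
B'(w)=\frac2\pi\,\frac s{1-w^2}>0.
$$

The endpoint values are $A(0)=B(0)=0$, $A(k')=k-1+k'$, and $B(k')=1-k$. The remaining claims follow. $\square$

For $\Theta>0$, the map $u\mapsto\cos(\pi u/(2\Theta))$ sends the slit strip

$$
\Sigma_\Theta=\{0<\operatorname{Re}u<\Theta\}\setminus(0,u_1],\qquad u_1=\frac{2\Theta}\pi\arcsin k,
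$$

conformally onto $\Omega$. Put $B_\Theta(u)=B(\cos(\pi u/(2\Theta)))$. Its real part is $1$ on the left edge, $1-k$ on the slit, and $0$ on the right edge.

We use the extended maximum principle on $\Omega$ and $\Sigma_\Theta$ (Ransford, 1995, Theorem 3.6.9). It states that a subharmonic function that is bounded above is nonpositive if its upper limit is nonpositive at all but finitely many boundary points, infinity being allowed among the exceptions. The exceptional points of Lemma B.1 do not affect the contour integrals below, because the integrands are bounded near them.

## Appendix C. Proof of Theorem 4.2

By (5), it suffices to estimate $V(\varepsilon)$ for $0<\varepsilon\le1/6$. The hard label gives the upper bounds for $a\le1/2$. When $\delta>0$, write $\ell=\log(1/\delta)$.

### C.1. The label for $a>1/2$

Fix $k\in(\sin\pi a,1)$. Choose $0<\tau<\min(k',1-k)$ such that

$$
\frac1\pi\arcsin k\ge1-a+2\tau .
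$$

Constants in this subsection depend only on $k$ and $\tau$. Put $\Lambda=\ell/(k+\tau)$. For complex $t$ with $w=\tau+t/(2\Lambda)\in\Omega$, define

$$
E(t)=\exp\{-(1+\tau)t+\Lambda(A(w)-A(\tau))\},\qquad m(t)=\frac{1+\tau}{t(1+w)} .
$$

This domain is bounded by the line $\operatorname{Re}t=-2\tau\Lambda$ and the slit $t\ge t_1=2\Lambda(k'-\tau)>0$. Since $dt/t=dw/(w-\tau)$, the integral of $|m|$ over the boundary is at most $C$.

Let $\lambda\in[a,1]$. The function $e^{\lambda t}E(t)$ is bounded on the domain. Thus $e^{\lambda t}E(t)m(t)$ is $O(|t|^{-2})$ at infinity, and its only pole is at $0$, with residue $1$. On the line, (B.1) gives

$$
|e^{\lambda t}E(t)|\le\exp\{\Lambda[2\tau(1+\tau-a)-A(\tau)]\}\le e^{-2\tau^2\Lambda}.
$$

The values of $E$ on the two sides of the slit are complex conjugates. Set $\omega(t)=\pi^{-1}m(t)\operatorname{Im}E(t+i0)$ for $t>t_1$, and $\omega(t)=0$ otherwise. The residue theorem and the table in Lemma B.1 yield

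$$
\begin{aligned}
\Big|\int_0^\infty\omega(t)e^{\lambda t}dt-1\Big|&\le Ce^{-2\tau^2\Lambda},\\
\int_0^\infty|\omega(t)|e^{(1+\tau)t}dt&\le Ce^{k\Lambda},\\
\int_0^\infty|\omega(t)|e^{t/2}dt&\le Ce^{-(1-k-\tau)\Lambda}.
\end{aligned}\tag{C.1}
$$

The second bound uses $\operatorname{Re}A\le k$ on the slit, and the third uses $\operatorname{Re}A\le k-1+w$.

Put $W_0=\ell/\tau$, which is eventually at most $W$. The label is

$$
\psi(z)=\frac1p\int_0^{W_0}\omega(t)\,I(z\ge-t)\,dt. \tag{C.2}
$$

The factor $1/p$ has no effect on Algorithm 1.

Let $K$ be regular, with slope $\lambda$ at $0$. For small $\delta$, Taylor's theorem gives

$$
S_K(t)=p\,r_Ke^{\lambda t}(1+e(t)),\qquad |e(t)|\le\delta W_0^2\le1\quad(0\le t\le W_0).
$$

We have $K\psi=p^{-1}\int_0^{W_0}\omega(t)S_K(t)\,dt$. Its error comes from the boundary line, the truncation at $W_0$, and the term $e(t)$. By (C.1),

$$
|K\psi-r_K|\le Cr_K\big(e^{-2\tau^2\Lambda}+e^{k\Lambda-\tau W_0}+\delta W_0^2e^{k\Lambda}\big).
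$$

The bracket tends to zero, because $e^{k\Lambda-\tau W_0}=\delta e^{k\Lambda}=e^{-\tau\Lambda}$. By Minkowski's inequality,

$$
K\psi^2\le\frac1{p^2}\Big(\int_0^{W_0}|\omega(t)|\sqrt{S_K(t)}\,dt\Big)^2
\le\frac{Cr_K}p\,\delta^{2/(k+\tau)-2}.
$$

Both bounds extend to mixtures. Taking $k$ close to $\sin\pi a$ and $\tau$ close to $0$ proves $pV(\varepsilon)\le\delta^{\gamma(a)-o(1)}$.

### C.2. Lower bounds

Let $\psi$ be $(\varepsilon,v)$-admissible, and let $U$ be the uniform law on $[-W-1,-W]$. Given a smooth increasing function $S:[0,W]\to(0,1]$, define a law $K_S$ as follows. It puts mass $S(0)$ uniformly on $[0,1]$, has density $S'(-z)$ on $[-W,0]$, and distributes its remaining mass according to $U$. Then $S_{K_S}=S$ on $[0,W]$.

With $\psi_0=\psi-U\psi$, we have

$$
K_S\psi=U\psi+\mathcal L(S),\qquad
\mathcal L(S)=S(0)\int_0^1\psi_0(z)\,dz+\int_0^W\psi_0(-t)S'(t)\,dt .
$$

Extend $\mathcal L$ linearly to complex functions and put $\chi(\lambda)=\mathcal L(pe^{\lambda t})$. This function is entire, and it is $O(1+|\lambda|)$ on each vertical strip. We bound it in three places.

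*On the segment $[a,1]$.* Apply (2) to $S=rpe^{t}$ and let $r\downarrow0$. This gives $|U\psi|\le\varepsilon$ and $U\psi^2\le v$. Applying (2) to $S=pe^{\lambda t}$ then gives

$$
|\chi(\lambda)-1|\le3\varepsilon\le1/2\qquad(a\le\lambda\le1). \tag{C.3}
$$

*To the left of $1/2$.* For $S=pe^t$ we have $K_S\psi_0^2\le2K_S\psi^2+2U\psi^2\le6v$. The Cauchy–Schwarz inequality under this law gives

$$
|\chi(\lambda)|^2\le6vp\Big(1+\frac{|\lambda|^2}{1-2\operatorname{Re}\lambda}\Big)
\qquad(\operatorname{Re}\lambda<1/2). \tag{C.4}
$$

If $a<1/2$, take $\lambda=a$ in (C.3) and (C.4). We obtain $vp\ge(1-2a)/24$, which proves part (i).

*On a vertical line through $(a,1)$.* Fix $\sigma\in(a,1)$. For real $\xi$ and $\varphi$, take

$$
S(t)=pe^{\sigma t}(1+f(t)),\qquad f(t)=\beta\cos(\xi t+\varphi),\qquad\beta=\frac\delta{8(1+\xi^2)} .
$$

For $\delta\le1$,

$$
|(\log S)'-\sigma|\le2|f'|\le\delta/8,\qquad |(\log S)''|\le2|f''|+4|f'|^2\le\delta,
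$$

and $S(W)\le2pe^W\le1$. So $K_S$ is regular for all small $\delta$, uniformly in $\xi$ and $\varphi$. Since $r_{K_S}\le2$, condition (2) gives $|K_S\psi|\le5/2$. On the other hand,

$$
K_S\psi=U\psi+\chi(\sigma)+\beta\operatorname{Re}\big(e^{i\varphi}\chi(\sigma+i\xi)\big).
$$

Maximizing over $\varphi$ yields

$$
|\chi(\sigma+i\xi)|\le40(1+\xi^2)/\delta. \tag{C.5}
$$

Now let $1/2\le a<1$, and fix $0<k<\sin\pi a$. Choose $\sigma\in(a,1)$ so that

$$
\frac2\pi\arcsin k<u_*:=2(\sigma-a)<1 .
$$

Suppose that $vp\le\delta^{2/k-2}$. Consider

$$
F(u)=\frac{\chi(\lambda)}{(1+\lambda)^2},\qquad\lambda=\sigma-\frac u2,
$$

which is bounded and holomorphic on $0\le\operatorname{Re}u\le1$. By (C.5), (C.3) and (C.4), respectively, $|F|$ is at most $C\delta^{-1}$ on the left edge of $\Sigma_1$, at most $C$ on its slit, and at most $C\delta^{1/k-1}$ on its right edge. Here $C$ depends only on $\sigma$. The maximum principle gives

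$$
\log|F(u)|\le\log C+\frac\ell k\big(\operatorname{Re}B_1(u)-(1-k)\big)\qquad(u\in\Sigma_1).
$$

By (B.1), $B_1(u_*)<1-k$. Hence $F(u_*)\to0$ as $\delta\to0$. But (C.3) gives $|F(u_*)|=|\chi(a)|/(1+a)^2\ge1/8$, a contradiction.

Therefore $pV(\varepsilon)\ge\delta^{2/k-2}$ for all small $\delta$. Letting $k\uparrow\sin\pi a$ completes part (ii). $\square$

## Appendix D. Proof of Theorem 4.3

Let $K_\lambda$ be the exponential law with rate $\lambda$, so that $r_{K_\lambda}=e^{-\lambda}/p$. Assumption 2 holds for small $p$. By (5), it suffices to show that $V(\varepsilon)=p^{-\kappa(\rho)+o(1)}$ for $0<\varepsilon\le1/6$. First let $\rho>1/2$. Put $w_0=2\rho-1$, so that $\kappa(\rho)=\sqrt{1-w_0^2}$.

**Upper bound.** Fix $k\in(\kappa(\rho),1)$, so that $k'<w_0$. For $\tau>0$, put $\Theta=1+\tau$ and $\Gamma=1+w_0\tau$. Lemma B.1 gives $B_\Theta(1)=k'\tau+O(\tau^2)$. We may therefore choose $\tau$ so small that $u_1<1$ and

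$$
2\eta:=w_0\tau-\Gamma B_\Theta(1)>0 .
$$

On $\Sigma_\Theta$, define

$$
E(u)=\exp\Big\{\frac L2\big[u-1-\Gamma(B_\Theta(u)-B_\Theta(1))\big]\Big\},\qquad m(u)=\frac{e^{(u-1)^2}}{u-1}.
$$

Then $E$ is bounded and $E(1)=1$. Its modulus is $p^{1+\eta}$ on the left edge, $p^{\eta-\rho\tau}$ on the right edge, and $p^{1+\eta-(u+\Gamma k)/2}$ on the slit. Define

$$
\omega(u)=\frac1\pi m(u)\operatorname{Im}E(u+i0),\qquad
\psi(z)=\frac1p\int_0^{u_1}\omega(u)\,I(z\ge u)\,du. \tag{D.1}
$$

Apply the residue theorem to $e^{-\lambda u}E(u)m(u)$, which decays rapidly in the vertical directions. The residue is $e^{-\lambda}$, and the two sides of the slit contribute $pK_\lambda\psi$. For $\lambda\ge\rho L$, the two edges therefore give

$$
|pK_\lambda\psi-e^{-\lambda}|\le C\big(p^{1+\eta}+e^{-\lambda(1+\tau)}p^{\eta-\rho\tau}\big)\le Cp^\eta(p+e^{-\lambda}).
$$

By Minkowski's inequality,

$$
K_\lambda\psi^2\le\frac1{p^2}\Big(\int_0^{u_1}|\omega(u)|e^{-\lambda u/2}du\Big)^2
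\le Cp^{-\Gamma k}\max_{0\le u\le1}r_{K_\lambda}^{\,u}\le Cp^{-\Gamma k}(1+r_{K_\lambda}).
$$

The constants depend only on $k$ and $\tau$. Taking $k$ close to $\kappa(\rho)$ and $\tau$ close to $0$ proves the upper bound.

**Lower bound.** Fix $0<k<\kappa(\rho)$, so that $k'>w_0$. Suppose that $\psi$ is $(\varepsilon,p^{-k})$-admissible, with $L\ge4$. For $\operatorname{Re}w\ge0$, put

$$
F(w)=p\int_0^\infty\psi(z)e^{-\lambda z}dz,\qquad\lambda=\frac{1+L+Lw}2 .
$$

Since $K_L\psi^2\le2p^{-k}$ and $2\operatorname{Re}\lambda-L\ge1$, the Cauchy–Schwarz inequality gives $|F|\le p^{1-k/2}$. For real $w\ge w_0$ we have $K_\lambda\in\mathcal K$ and $F(w)=pK_\lambda\psi/\lambda$. Hence

$$
|F(w)|\le\frac{(1+\varepsilon)e^{-\lambda}+\varepsilon p}\lambda\le\max(e^{-\lambda},p)\le p^{1-(1-w)_+/2}.
$$

The subharmonic function $\frac2L\log(|F|/p^{1-k/2})+\operatorname{Re}A$ is thus bounded above on $\Omega$ and has nonpositive boundary values. The maximum principle yields

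$$
|F(w_0)|\le p^{\,1-k/2+A(w_0)/2}.
$$

By (B.1), this exponent strictly exceeds $(1+w_0)/2=\rho$. At $w_0$, however, $\lambda=\rho L+1/2$, and (2) gives

$$
F(w_0)\ge\frac{(1-\varepsilon)e^{-\lambda}-\varepsilon p}\lambda=p^{\rho+o(1)}.
$$

This is a contradiction for small $p$. Letting $k\uparrow\kappa(\rho)$ proves the lower bound.

Finally, if $\rho\le1/2$, then $\mathcal E(\rho,p)$ contains $\mathcal E(\rho',p)$ for every $\rho'>1/2$. Letting $\rho'\downarrow1/2$ gives $V(\varepsilon)\ge p^{-1+o(1)}$, which the hard label matches. $\square$

## Appendix E. Proof of Proposition 4.4

Let $x$ be uniform on two shattered points $x^0$ and $x^1$, and write $t=-z$. At $x^0$, let $t$ have distribution function $\min(1,pe^t)$. At $x^1$, let it have distribution function $2pe^{at}$ for $t\le L$, with the remaining mass uniform on $(L,L+1)$. This is possible when $2p^{1-a}\le1$, and both laws satisfy (3) with $\delta=0$.

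Here $p_+=3p/2$. By (1), flagging only $x^1$ has risk at most $5/12$, flagging only $x^0$ has risk at least $7/12$, and the two constant rules have risk $1/2$.

Put $\zeta=\sqrt{Np}$, which tends to zero. The probability that some $t_n$ is at most $\log(1/\zeta)$ is at most $2Np/\zeta=2\zeta$. Condition on values of the $t_n$ for which this does not occur. The indicators $I(x_n=x^1)$ are then independent. When $t_n<L$, the indicator has mean at most $2ae^{-(1-a)t_n}\le2\zeta^{1-a}$.

Sort the sample by decreasing $z$. The indicators with $t_n<L$ come first, and they are dominated by independent Bernoulli variables with mean $2\zeta^{1-a}$. The running means of these variables form a reverse martingale. By Doob's maximal inequality, the running fraction of instances at $x^1$ stays below $1/4$ throughout this first group, except with probability at most $8\zeta^{1-a}$.

With probability tending to one, the fraction at $x^1$ in the whole sample lies in $(1/4,3/4)$. Every instance after the first group is at $x^1$, so the running fraction increases strictly from there to the end. Thus, for every $1\le j<N$, the fraction at $x^1$ among the first $j$ instances is below the overall fraction. Equivalently, $I(x=x^1)$ has negative empirical covariance with the indicator of the first $j$ instances.

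On the sample, a nondecreasing, nonconstant label is a constant plus a nonzero, nonnegative combination of these indicators. Its empirical covariance is therefore negative with $I(x=x^1)$, positive with $I(x=x^0)$, and zero with the constant rules. So Algorithm 1 flags only $x^0$. $\square$
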